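# On the polyhedrality of iterated cross closures and other disjunctive closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán (2016) proved that the closure of a rational polyhedron with respect to any family of cross disjunctions is generated by finitely many of them. They later extended this to multi-branch split, bounded max-facet-width and lattice disjunctions. These results concern one round of cuts. We extend them to any fixed number of rounds, where each round uses an arbitrary family of such disjunctions and each non-lattice disjunction removes a bounded number of sets of bounded width. We show that the resulting relaxations of a rational polyhedron are well-quasi-ordered by inclusion. Hence every collection of them has a finite dominating subcollection, and its intersection is a rational polyhedron. In particular, the inequalities with Chvátal-Gomory proofs of bounded length define a polyhedron. We then determine which finite disjunctions can replace the cross. Let $T$ be a finite union of rational polyhedra containing $\mathbb Z^k$. All families of integral affine preimages of $T$ give polyhedral closures of rational polyhedra if and only if every half-line that avoids $T$ lies on a line that avoids $T$. Crooked cross disjunctions fail this test.

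## 1 Introduction

A class of cutting planes for mixed-integer programs usually has infinitely many members, so the set of points satisfying all of them, called the closure, need not be a polyhedron. For rational polyhedra, polyhedrality was established by Schrijver [19] for Chvátal-Gomory cuts and by Cook, Kannan and Schrijver [5] for split cuts. Andersen, Cornuéjols and Li [1] found a different proof for split cuts, which Andersen, Louveaux and Weismantel [2] extended to lattice-free polyhedra of bounded max-facet-width. Averkov [3] strengthened the conclusion to finite domination.

Cross cuts are derived from two split sets at once, see Li and Richard [15] and Dash, Dey and Günlük [7]. Dash, Günlük and Morán [9] proved that every family of cross disjunctions gives a finitely generated closure. They went on to prove finite domination for unions of a fixed number of split sets or of polyhedra of bounded max-facet-width [10], and for lattice disjunctions [11]. To our knowledge, these are the most general results for arbitrary families of disjunctions.

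In all of this work the polyhedron being cut is fixed. A cutting-plane procedure, however, works in rounds, and the polyhedron cut in one round depends on the choices made earlier. Later rounds cannot be absorbed into a single larger disjunction, since rank-2 split cuts are not dominated by multi-branch split cuts [8].

In this paper, we prove finite domination for the outcomes of all procedures that apply a bounded number of rounds of the above disjunctions to a rational polyhedron. We also characterize the finite rational disjunctions for which the theorem of [9] remains true.

### 1.1 Known results, new results, and the method of proof

A function $f(x)=\pi^Tx-\pi_0$ is *integral* if $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. A *split set* has the form $\{x:0<f(x)<1\}$ with $f$ integral. A union of $t$ split sets is a *$t$-branch split set*, or a *cross set* if $t=2$. We identify a disjunction with the set $D\subseteq\mathbb R^n$ of points that satisfy it. A *lattice disjunction* is a set $\{x:\Pi x\in\mathbb Z^k\}$, where $\Pi\in\mathbb Z^{k\times n}$ and $k$ is arbitrary. The closure of $Q\subseteq\mathbb R^n$ with respect to a nonempty family $\mathcal A$ of disjunctions is

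$$\mathrm{DC}(Q,\mathcal A)=\bigcap_{D\in\mathcal A}\operatorname{conv}(Q\cap D).$$

**Theorem 1** ([9, Theorem 4])**.** *If $P$ is a rational polyhedron and $\mathcal A$ consists of complements of cross sets, then $\mathrm{DC}(P,\mathcal A)=\mathrm{DC}(P,\hat{\mathcal A})$ for some finite $\hat{\mathcal A}\subseteq\mathcal A$, and this set is a polyhedron.*

A family of sets is *well-quasi-ordered* (wqo) if every infinite sequence $Q_1,Q_2,\dots$ of its members has indices $i<j$ with $Q_i\subseteq Q_j$. Equivalently, every subfamily $\mathcal F$ has a finite *dominating* subfamily $\hat{\mathcal F}$, meaning that each member of $\mathcal F$ contains a member of $\hat{\mathcal F}$. In this language the later results read as follows.

**Theorem 2** ([10, 11])**.** *Let $P$ be a rational polyhedron and fix $t$ and $w$. The sets $\operatorname{conv}(P\cap D)$ are wqo when $D$ ranges over the complements of unions of $t$ open polyhedra with integral data and max-facet-width at most $w$. They are also wqo when $D$ ranges over the lattice disjunctions.*

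We use a somewhat larger class of disjunctions. Let $F$ be a finite set of integral functions. A set $N\subseteq\mathbb R^n$ is *$F$-determined* if membership of $x$ in $N$ depends only on the signs ($-$, $0$ or $+$) of the numbers $f(x)$, $f\in F$. We call $N$ a *block of width $w$* if, for some such $F$,

$$N\text{ is }F\text{-determined}\quad\text{and}\quad |f(x)|\le w\ \text{ for all }x\in N,\ f\in F.$$

A split set is a block of width 1. The polyhedra in Theorem 2 have the form $\{x:f_1(x)<0,\dots,f_m(x)<0\}$, where each $f_i$ is integral, defines a facet, and varies by at most $w$ on the polyhedron. They are therefore blocks of width $w$. In general a block need not be convex, open or full-dimensional.

For positive integers $t$ and $w$, let $\mathcal K(t,w)$ consist of all lattice disjunctions and all complements of unions of at most $t$ blocks of width $w$. Let $\mathcal D(t,w)$ consist of the closed members of $\mathcal K(t,w)$. The *$d$-round relaxations* of $P$ are defined by $\mathcal Q_0=\{P\}$ and

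$$\mathcal Q_d=\big\{\mathrm{DC}(Q,\mathcal A)\ :\ Q\in\mathcal Q_{d-1},\ \ \emptyset\ne\mathcal A\subseteq\mathcal D(t,w)\big\}.$$

Thus a round selects any number of disjunctions, possibly infinitely many, and adds all the cuts they yield. Since $\mathbb R^n\in\mathcal D(t,w)$, we have $\mathcal Q_{d-1}\subseteq\mathcal Q_d$. Our main result is proved in Section 4.

**Theorem 3.** *Let $P$ be a rational polyhedron and let $d,t,w$ be positive integers. Then $\mathcal Q_d$ is a wqo family of rational polyhedra. Consequently, every nonempty $\mathcal F\subseteq\mathcal Q_d$ has a finite dominating subfamily, and $\bigcap_{Q\in\mathcal F}Q$ is a rational polyhedron.*

Theorems 1 and 2 follow by taking $d=1$ and one disjunction per round. Neither is used in the proof. Applying them repeatedly shows that a single iterated closure is a polyhedron, but it does not compare the outcomes of different procedures. Indeed, a round of split cuts can turn a wqo family of rational polygons into one that is not wqo (Example 1). None of $d,t,w$ can be left unbounded (Example 2).

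Our second result shows how far Theorem 1 extends. A *scheme* is a finite union $T\subseteq\mathbb R^k$ of rational polyhedra with $\mathbb Z^k\subseteq T$. A *$T$-disjunction* is a set

$$\{x\in\mathbb R^n:(f_1(x),\dots,f_k(x))\in T\}$$

with $f_1,\dots,f_k$ integral. For example, $T=(\mathbb R\setminus(0,1))^2$ gives the cross disjunctions. Crooked cross disjunctions, and branching trees of a given shape, also come from schemes.

**Theorem 4.** *For a scheme $T\subseteq\mathbb R^k$, the following are equivalent.*

*(a) Whenever $\mathbb R^k\setminus T$ contains a half-line, it contains the line through it.*

*(b) For every rational polyhedron $P$ and every $d$, the sets obtained from $P$ by $d$ rounds of $T$-disjunctions form a wqo family of rational polyhedra.*

*(c) For every rational polytope $P$ and every nonempty family $\mathcal A$ of $T$-disjunctions, $\mathrm{DC}(P,\mathcal A)$ is a polyhedron.*

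The implication from (a) to (c) is close to Theorem 2. What is new is (b) and the necessity of (a). Condition (a) is a nonconvex counterpart of having a linear recession cone, a property that appears in Averkov's description of the convex sets whose removal preserves polyhedrality [4, Theorem 3.2].

To prove Theorem 3, we carry a stronger statement through the induction on $d$: every sequence of relaxations converges from below, in a suitable sense, to a finite union of relatively open rational polyhedra. Such a limit need not be closed. We therefore first prove a version of Theorem 2 for relatively open polytopes.

Several ingredients come from earlier work. The use of well-quasi-orders for closures follows [3, 10, 11]; see also [12]. Lemma 5 is a limiting form of the distinction between wide and narrow split sets in [5, 9]. Lemma 12 combines the recession argument of [9, Lemma 12] with that of Meyer [16]. Our proof gives no bound on the size of a dominating subfamily.

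## 2 Preliminaries

We write $\operatorname{cl}$, $\operatorname{relint}$, $\operatorname{aff}$ and $\operatorname{rec}$ for topological closure, relative interior, affine hull and recession cone. The empty set counts as a rational polytope. For a convex set $K$, we have [18, Theorem 6.1]

$$y\in\operatorname{relint}K,\quad z\in\operatorname{cl}K,\quad 0<\theta\le1\quad\Longrightarrow\quad\theta y+(1-\theta)z\in\operatorname{relint}K.\tag{1}$$

### 2.1 Cells and semilinear sets

A *cell* is the relative interior of a nonempty rational polyhedron. Every point of a cell $C$ lies in the relative interior of a simplex that is contained in $C$, has rational vertices, and has the same dimension as $C$.

Relative interiors commute with Minkowski sums [18, Corollary 6.6.2]. Hence a sum of two cells is a cell, and every cell has the form

$$C=\operatorname{relint}(\operatorname{conv}V)+\operatorname{relint}(\operatorname{cone}E)\tag{2}$$

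with $V,E\subseteq\mathbb Q^n$ finite. A set is *semilinear* if it is $F$-determined for some finite set $F$ of integral functions.

**Lemma 1.**

1. *The $F$-determined sets are closed under Boolean operations and topological closure.*
2. *A set is semilinear if and only if it is a finite union of cells.*
3. *If $X$ is bounded and semilinear, then $\operatorname{cl}(\operatorname{conv}X)=\operatorname{conv}(\operatorname{cl}X)$ is a rational polytope, and $\operatorname{conv}(X)+R$ is semilinear for every rational polyhedral cone $R$.*

*Proof.* Prescribing the sign of each $f\in F$ defines the empty set or a cell. The closure of such a cell is obtained by relaxing its strict inequalities. Conversely, every cell is described by finitely many integral equations and strict inequalities. This gives the first two claims.

Let $X=X_1\cup\dots\cup X_m$ with each $X_i$ a bounded cell. Then $\operatorname{cl}X$ is a finite union of rational polytopes, which gives the first part of the third claim. By [18, Theorem 6.9], $\operatorname{conv}X$ is the union, over nonempty $I\subseteq\{1,\dots,m\}$, of the cells $\operatorname{relint}\operatorname{conv}(\bigcup_{i\in I}\operatorname{cl}X_i)$. As $R$ is a finite union of cells, so is $\operatorname{conv}(X)+R$. ∎

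A bounded set meets only finitely many of the affine subspaces that make up a lattice disjunction. Hence $X\cap D$ is semilinear whenever $X$ is bounded and semilinear and $D\in\mathcal K(t,w)$.

### 2.2 Well-quasi-orders and limits from below

We need two standard facts.

**Lemma 2** ([14])**.** *A family is wqo if and only if each of its subfamilies has a finite dominating subfamily. If $\mathcal F_1,\dots,\mathcal F_p$ are wqo, then every infinite sequence in $\mathcal F_1\times\dots\times\mathcal F_p$ has a term that is contained, componentwise, in a later term.*

We will take limits of infinitely many sequences at once. For this purpose, fix a nonprincipal ultrafilter on the positive integers. A statement holds *for almost all $j$* if the set of indices where it holds belongs to the ultrafilter. Only the following rules are used.

- If finitely many statements each hold for almost all $j$, then so does their conjunction.
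- A quantity with finitely many possible values has the same value for almost all $j$. In particular, each statement holds for almost all $j$ or fails for almost all $j$.
- A statement that holds for almost all $j$ holds for infinitely many $j$.

**Definition 3** (Limit from below)**.** *We write $Q_j\nearrow B$ if $Q_j\subseteq B$ for almost all $j$, and each point of $B$ belongs to $Q_j$ for almost all $j$.*

If the limit exists, it is the set of points that belong to $Q_j$ for almost all $j$, and so it is unique.

**Lemma 4.** *Let $R$ be a convex cone and let each $Q_j$ be the sum of a polytope and $R$. If $Q_j\nearrow B$, then almost every $i$ has the property that $Q_i\subseteq Q_j$ for almost all $j$. In particular, $Q_i\subseteq Q_j$ for some $i<j$.*

*Proof.* Take any $i$ with $Q_i\subseteq B$, and write $Q_i=\operatorname{conv}(V)+R$ with $V$ finite. For almost all $j$ we have $V\subseteq Q_j$, and then $Q_i\subseteq Q_j$. ∎

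## 3 Disjunctive Hulls of a Relatively Open Polytope

The goal of this section is to show that, for a bounded cell $C$, the sets $\operatorname{conv}(C\cap D)$ with $D\in\mathcal K(t,w)$ are wqo. These sets need not be polytopes, so Lemma 4 does not apply to them directly.

### 3.1 Limits of disjunctions

We begin with blocks. A limit of split sets can be lower-dimensional, which is one reason for allowing such blocks.

**Lemma 5.** *Let $N_1,N_2,\dots$ be blocks of width $w$. There is a block $N$ of width $w$ such that $N\subseteq N_j$ for almost all $j$, and each rational point outside $N$ lies outside $N_j$ for almost all $j$.*

*Proof.* Let $F_j$ be a set of functions showing that $N_j$ is a block of width $w$. Put $h_j(x)=\max_{f\in F_j}|f(x)|$, with $h_j=0$ if $F_j$ is empty. Let $U$ be the set of $x\in\mathbb Q^n$ for which there is a constant $c$ with $h_j(x)\le c$ for almost all $j$, and let $A=\operatorname{aff}U$.

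For an affine combination $x=\sum\lambda_ip_i$ we have $h_j(x)\le\sum|\lambda_i|h_j(p_i)$. Therefore $U=A\cap\mathbb Q^n$. A rational point $x\notin A$ thus satisfies $h_j(x)>w$, and hence $x\notin N_j$, for almost all $j$. If $A=\emptyset$, we take $N=\emptyset$.

Otherwise, choose an affine basis $p_0,\dots,p_m\in U$ of $A$, with common denominator $q$. There is a constant $c$ such that, for almost all $j$,

$$f(p_i)\in\tfrac1q\mathbb Z\cap[-c,c]\qquad\text{for all }f\in F_j\text{ and }i=0,\dots,m.$$

For these $j$, the restrictions to $A$ of the functions in $F_j$ belong to one finite set, independent of $j$. There are then only finitely many possibilities for $N_j\cap A$, so it equals the same set $N$ for almost all $j$.

To see that $N$ is a block of width $w$, take one such $j$ and add to $F_j$ finitely many integral functions whose common zero set is $A$. Finally, for almost all $j$ we have $N\subseteq N_j$ and $(A\setminus N)\cap N_j=\emptyset$. ∎

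For lattice disjunctions we use a transference theorem of Håstad.

**Lemma 6** ([13])**.** *Let $\Lambda$ be a lattice of rank $m\ge1$, and let $\Lambda^*$ be its dual lattice in the linear span of $\Lambda$. For every $u$ in this span, there is a nonzero $v\in\Lambda$ with*

$$\frac{\operatorname{dist}(v^Tu,\mathbb Z)}{\|v\|}\ \ge\ \frac{\operatorname{dist}(u,\Lambda^*)}{6m^2+1}.$$

The next lemma is an affine version of the continuity of duality for closed subgroups, see [6]. We prove the form we need.

**Lemma 7.** *Let $A$ be a nonempty rational affine subspace and let $D_1,D_2,\dots$ be lattice disjunctions. There is a lattice disjunction $D$ such that*

1. *$A\cap D_j\subseteq D$ for almost all $j$;*
2. *for each $x\in A\cap D$ and $\rho>0$, the set $A\cap D_j$ has a point within distance $\rho$ of $x$ for almost all $j$.*

*Proof.* Let $\Gamma$ be the group of restrictions of integral functions to $A$. Their values on a rational affine basis of $A$ have a common denominator. Hence bounded subsets of $\Gamma$ are finite and subgroups of $\Gamma$ are finitely generated. Gradients will be taken in the linear space parallel to $A$. The gradients of the members of $\Gamma$ form a lattice.

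Write $D_j=\{x:\Pi_jx\text{ is integral}\}$, and let $G_j\subseteq\Gamma$ be generated by the constant $1$ and the coordinates of $\Pi_jx$. Then $A\cap D_j$ is the set of points of $A$ at which all members of $G_j$ take integer values. Let

$$G=\{f\in\Gamma: f\in G_j\text{ for almost all }j\}.$$

This is a subgroup of $\Gamma$. Choose finitely many integral functions whose restrictions generate $G$, and let $D$ be the set of points at which they all take integer values. Since $G$ is finitely generated, $G\subseteq G_j$ for almost all $j$. This proves the first claim.

Let $x\in A\cap D$ and $\rho>0$. Suppose that $A\cap D_j$ has no point within distance $\rho$ of $x$. We show that some $f\in G_j$ satisfies

$$f(x)\notin\mathbb Z\qquad\text{and}\qquad\|\nabla f\|\le(6n^2+1)/\rho.\tag{3}$$

If $G_j$ contains a nonintegral constant, that constant will do. Otherwise, choose $g_1,\dots,g_m\in G_j$ whose gradients form a basis of the lattice $\Lambda$ of all gradients of members of $G_j$. Then $1,g_1,\dots,g_m$ generate $G_j$, and $m\ge1$ because $x\notin D_j$.

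Let $y\in A$ be a common zero of the $g_i$, and let $u$ be the orthogonal projection of $x-y$ onto the span of $\Lambda$. A point $z\in A$ lies in $D_j$ exactly when the projection of $z-y$ lies in $\Lambda^*$. Hence $\operatorname{dist}(u,\Lambda^*)>\rho$. Take $v$ from Lemma 6, and let $f$ be the integer combination of the $g_i$ with gradient $v$. Then $f(x)=v^Tu$, and (3) follows.

If the second claim fails for $x$ and $\rho$, we obtain such a function $f_j\in G_j$ for almost all $j$. After subtracting an integer, we have $0<f_j(x)<1$. The $f_j$ now lie in a bounded subset of $\Gamma$, so almost all of them equal one function $f$. Then $f\in G$ and $f(x)\notin\mathbb Z$, contradicting $x\in D$. ∎

The two cases can be stated together.

**Proposition 8.** *Let $C$ be a bounded cell and let $D_1,D_2,\dots\in\mathcal K(t,w)$. There are $D\in\mathcal K(t,w)$ and finitely many cells $C_l$ with union $C\cap D$ such that*

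1. *$C\cap D_j\subseteq D$ for almost all $j$;*
2. *for each $l$ and $x\in C_l$, there is a polytope $\Delta\subseteq C_l$ with $x\in\operatorname{conv}(\Delta\cap D_j)$ for almost all $j$.*

*Proof.* Almost all $D_j$ are of the same one of the two types, and the other indices may be ignored.

Suppose $D_j$ is the complement of a union of $t$ blocks, some of which may be empty. Apply Lemma 5 to each of the $t$ sequences of blocks, and let $D$ be the complement of the union of the $t$ resulting blocks. Then $D_j\subseteq D$ for almost all $j$, and each rational point of $D$ lies in $D_j$ for almost all $j$. Write $C\cap D$ as a finite union of cells $C_l$. For $x\in C_l$, any simplex $\Delta\subseteq C_l$ that contains $x$ and has rational vertices satisfies the second claim.

Suppose instead that the $D_j$ are lattice disjunctions. Apply Lemma 7 with $A=\operatorname{aff}C$ to obtain $D=\{y:\Pi y\in\mathbb Z^k\}$. The first claim holds. Let the $C_l$ be the finitely many nonempty sets $C\cap\{y:\Pi y=b\}$ with $b\in\mathbb Z^k$.

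Given $x\in C_l$, choose a simplex $\Sigma$ and a polytope $\Delta\subseteq C_l$, both of dimension $\dim C_l$, with $x\in\operatorname{relint}\Sigma$ and $\Sigma\subseteq\operatorname{relint}\Delta$. If $\rho$ is small enough, any point of $A\cap D$ within distance $\rho$ of a vertex of $\Sigma$ has the same image under $\Pi$ as that vertex. It therefore lies in $\operatorname{aff}C_l$, and hence in $\Delta$. Also, for small $\rho$, moving each vertex of $\Sigma$ by at most $\rho$ within $\operatorname{aff}C_l$ keeps $x$ in their convex hull. By Lemma 7, for almost all $j$ every vertex can be moved in this way to a point of $D_j$. ∎

**Corollary 9.** *If $X$ is bounded and semilinear and $D_1,D_2,\dots\in\mathcal K(t,w)$, then the sequence $\operatorname{conv}(X\cap D_j)$ has a limit from below.*

*Proof.* Write $X$ as a finite union of cells $C$, and let $D_C$ be given by Proposition 8. The limit is $\operatorname{conv}\big(\bigcup_C(C\cap D_C)\big)$. ∎

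### 3.2 Finite domination on a cell

Proposition 8 controls the hulls only on compact parts of a cell. To control them near its boundary, we study $\operatorname{cl}(C\cap D)$. This set can be smaller than $\operatorname{cl}(C)\cap D$, but it is described by another disjunction with bounded parameters.

**Lemma 10.** *Let $C$ be a bounded cell and fix $t,w$. There are $t',w'$ such that, for every $D\in\mathcal K(t,w)$,*

$$\operatorname{cl}(C\cap D)=X\cap D',$$

*where $D'\in\mathcal K(t',w')$ and $X$ is a union of relative interiors of faces of $\operatorname{cl}C$.*

*Proof.* Choose $F_0$ such that $C$ is $F_0$-determined. Let $t'=2^t$, and let $w'\ge w$ be an integer that bounds $|f|$ on $\operatorname{cl}C$ for all $f\in F_0$.

**Case 1:** $D=\mathbb R^n\setminus(N_1\cup\dots\cup N_t)$, where $N_i$ is a block of width $w$ with function set $F_i$. For $I\subseteq\{1,\dots,t\}$, put

$$N_I=\Big(\operatorname{cl}C\cap\bigcap_{i\in I}\operatorname{cl}N_i\Big)\setminus\operatorname{cl}\Big(C\setminus\bigcup_{i\in I}N_i\Big).$$

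By Lemma 1, $N_I$ is determined by $F_0\cup\bigcup_{i\in I}F_i$. Each of these functions has absolute value at most $w'$ on $N_I$. Hence $N_I$ is a block of width $w'$.

Since $C\cap D\subseteq C\setminus\bigcup_{i\in I}N_i$, no $N_I$ meets $\operatorname{cl}(C\cap D)$. Conversely, let $y\in\operatorname{cl}C\setminus\operatorname{cl}(C\cap D)$, and let $I=\{i:y\in\operatorname{cl}N_i\}$. The sets $C\cap D$ and $C\setminus\bigcup_{i\in I}N_i$ agree near $y$, so $y\in N_I$. We can therefore take $X=\operatorname{cl}C$ and $D'=\mathbb R^n\setminus\bigcup_IN_I$.

**Case 2:** $D=\{x:\Pi x\in\mathbb Z^k\}$. Let $L=\ker\Pi$, $D'=D$ and

$$X=\{y\in\operatorname{cl}C:(y+L)\cap C\ne\emptyset\}.$$

If $y\in X\cap D$ and $y+u\in C$ with $u\in L$, then $y+\theta u\in C\cap D$ for $0<\theta\le1$ by (1). Thus $y\in\operatorname{cl}(C\cap D)$. Conversely, if $y\in\operatorname{cl}(C\cap D)$, then $y\in D$. All points of $D$ near $y$ lie in $y+L$, so $y\in X$.

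It remains to check the form of $X$. Let $y\in X$, with $u$ as above, and let $y$ and $y'$ lie in the relative interior of the same face of $\operatorname{cl}C$. Write $y'=\theta y+(1-\theta)y''$ with $y''\in\operatorname{cl}C$ and $0<\theta\le1$. Then $y'+\theta u=\theta(y+u)+(1-\theta)y''\in C$ by (1), so $y'\in X$. ∎

**Proposition 11.** *For every bounded cell $C$, the family $\{\operatorname{conv}(C\cap D):D\in\mathcal K(t,w)\}$ is wqo.*

*Proof.* Let $D_1,D_2,\dots\in\mathcal K(t,w)$. Take $D$ and the cells $C_l$ from Proposition 8, and put

$$H_{lj}=\operatorname{conv}(C_l\cap D_j).$$

Fix $l$. By Lemmas 1 and 10, the polytope $\operatorname{cl}H_{lj}$ equals $\operatorname{conv}(X_j\cap D_j')$. Here $D'_j\in\mathcal K(t',w')$ with $t',w'$ independent of $j$, and $X_j$ has finitely many possible values. So $X_j$ is the same for almost all $j$, and by Corollary 9 the sequence $\operatorname{cl}H_{lj}$ has a limit from below.

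By Lemma 4 with $R=\{0\}$ and the first part of Proposition 8, we can fix an index $i$ such that $C\cap D_i\subseteq D$ and

$$\operatorname{cl}H_{li}\subseteq\operatorname{cl}H_{lj}\qquad\text{for all }l\text{ and almost all }j.\tag{4}$$

The set $C\cap D_i$ is the union of the sets $C_l\cap D_i$, and each of these is a finite union of cells. Let $Y\subseteq C_l\cap D_i$ be one of these cells, and fix $y\in Y$. Choose a simplex in $C_l$, of dimension $\dim C_l$, with $y$ in its relative interior. By Proposition 8, its vertices lie in $H_{lj}$ for almost all $j$. Since $H_{lj}\subseteq C_l$, it follows that

$$y\in\operatorname{relint}H_{lj}\qquad\text{for almost all }j.\tag{5}$$

Let $j$ satisfy (4) and (5), and let $z\in Y$. As $Y$ is relatively open and convex, $z=\theta y+(1-\theta)z'$ for some $z'\in Y$ and $0<\theta\le1$. We have $z'\in\operatorname{cl}H_{lj}$ by (4), so $z\in H_{lj}$ by (1). Thus $Y\subseteq\operatorname{conv}(C\cap D_j)$ for almost all $j$.

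There are finitely many cells $Y$. Therefore $\operatorname{conv}(C\cap D_i)\subseteq\operatorname{conv}(C\cap D_j)$ for almost all $j$, and in particular for some $j>i$. ∎

## 4 Iterated Closures of a Polyhedral Set

In this section we prove Theorem 3. The obvious plan is to show that a round of cuts takes wqo families to wqo families. The following example shows that this plan fails.

**Example 1.** *Let $p_i=\big(1/(i+1),\,1/(i+1)^2\big)$ and $Q_j=\operatorname{conv}\{p_1,\dots,p_j\}$. The $Q_j$ form an increasing sequence, so they are wqo. The split set*

$$S_i=\{x\in\mathbb R^2:\ i+2<\big((i+1)(i+2)+1\big)x_1<i+3\}$$

*contains $p_i$ and contains no $p_j$ with $j>i$. For $j\ge2$, let $W_j=\bigcap_{i<j}\operatorname{conv}(Q_j\setminus S_i)$. Then $p_j\in W_j$. For $i<j$, the point $p_i$ is a vertex of $Q_j$ lying in $S_i$, so $p_i\notin W_j$. Hence $W_i\not\subseteq W_j$ whenever $2\le i<j$.*

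The limit of these polygons has infinitely many extreme points. We will see that nothing goes wrong when the limit is semilinear, and that a round of cuts preserves this property.

Fix $t$, $w$ and a nonempty rational polyhedron $P$, and let $R=\operatorname{rec}P$. Let $\mathcal P$ be the family of rational polyhedra $Q\subseteq P$ with $Q+R=Q$, including the empty set. Each member of $\mathcal P$ is the sum of a polytope and $R$, and $\mathcal P$ is closed under finite intersections. We do not assume that $P$ is pointed.

### 4.1 Reduction to bounded sets

**Lemma 12.** *Let $B\subseteq P$ be semilinear with $B+R\subseteq B$. There is a rational cube $K$ such that*

$$\operatorname{conv}(B\cap D)=\operatorname{conv}(B\cap K\cap D)+R\qquad\text{for all }D\in\mathcal K(t,w).$$

*In particular, $\operatorname{conv}(Q\cap D)\in\mathcal P$ for all $Q\in\mathcal P$ and $D\in\mathcal D(t,w)$.*

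*Proof.* Put $m=t(2w+1)$. We first show that, for $x\in D$ and $r\in\mathbb Z^n$,

$$x+\nu r\notin D\ \text{ for at most }m\text{ integers }\nu.\tag{6}$$

For a lattice disjunction there is no such integer. Otherwise, consider one of the blocks removed by $D$, with function set $F$. If every $f\in F$ is constant in the direction $r$, then no point $x+\nu r$ lies in the block, because $x$ does not. If some $f\in F$ is not, it changes by a nonzero integer at each step, so at most $2w+1$ of the points lie in the block. This proves (6).

Let $r_1,\dots,r_s$ be integer vectors generating the cone $R$. If $x\in B\cap D$, then $x+\nu r_i\in B\cap D$ for all large integers $\nu$ by (6). Hence $\operatorname{conv}(B\cap D)$ is closed under adding nonnegative multiples of each $r_i$. This gives the inclusion "$\supseteq$" for any $K$.

For the other inclusion, we first find a bounded set $B_0\subseteq B$ with $B=B_0+R$. Write $B$ as a finite union of cells, and write each cell $C$ as in (2). Since $C\subseteq P$, we have $\operatorname{cone}E\subseteq R$. If $x=y+e\in C$ is decomposed according to (2), then $y+\theta e\in C$ for $0<\theta\le1$, and $x-(y+\theta e)\in R$. So it suffices to put into $B_0$ the points of each $C$ within distance 1 of the corresponding $\operatorname{conv}V$.

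Let $K$ be a rational cube containing $B_0+\sum_i[0,m+1]\,r_i$. Take $x\in B\cap D$ and write $x=y+\sum_i\mu_ir_i$ with $y\in B_0$ and $\mu\ge0$. If some $\mu_i>m+1$, then by (6) one of the points $x-\nu r_i$ with $\nu=1,\dots,m+1$ lies in $D$. This point also lies in $B$. Repeating the step finitely many times, we reach a point $x'\in B\cap K\cap D$ with $x-x'\in R$.

For the last statement, take $B=Q$. The set $Q\cap K\cap D$ is compact and semilinear, so its convex hull is a rational polytope. ∎

### 4.2 One round applied to a convergent sequence

**Lemma 13.** *Let $Q_j\in\mathcal P$ and suppose $Q_j\nearrow B$ with $B$ semilinear. There is a wqo family $\mathcal B$ of semilinear sets such that, for every sequence $D_1,D_2,\dots\in\mathcal D(t,w)$, the sequence $\operatorname{conv}(Q_j\cap D_j)$ has a limit from below that belongs to $\mathcal B$.*

*Proof.* Each $x\in B$ lies in some $Q_j\subseteq B$. Hence $B\subseteq P$ and $B+R\subseteq B$. Take $K$ from Lemma 12 and write $B\cap K$ as a union of cells $C^1,\dots,C^p$. Let $\mathcal B$ consist of the sets

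$$\operatorname{conv}\Big(\bigcup_{l=1}^p\operatorname{conv}(C^l\cap D^l)\Big)+R,\qquad D^1,\dots,D^p\in\mathcal K(t,w).\tag{7}$$

They are semilinear by Lemma 1. The set (7) is monotone in each of the $p$ sets $\operatorname{conv}(C^l\cap D^l)$, so $\mathcal B$ is wqo by Proposition 11 and Lemma 2.

Given the sequence $(D_j)$, let $D^l$ be the disjunction that Proposition 8 provides for $C^l$, and let $B'$ be the corresponding set (7). For almost all $j$,

$$\operatorname{conv}(Q_j\cap D_j)\subseteq\operatorname{conv}(B\cap D_j)=\operatorname{conv}(B\cap K\cap D_j)+R\subseteq B'.$$

Now let $x\in C^l\cap D^l$. By Proposition 8, there is a polytope $\Delta\subseteq C^l\subseteq B$ with $x\in\operatorname{conv}(\Delta\cap D_j)$ for almost all $j$. The vertices of $\Delta$ lie in $Q_j$ for almost all $j$, so $x\in\operatorname{conv}(Q_j\cap D_j)$ for almost all $j$.

Every point of $B'$ is a convex combination of finitely many such points $x$, plus a vector of $R$. Since $\operatorname{conv}(Q_j\cap D_j)\in\mathcal P$, that point also lies in $\operatorname{conv}(Q_j\cap D_j)$ for almost all $j$. ∎

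Because the possible limits are wqo, we can pass from single disjunctions to entire rounds. This needs an argument, since intersections of members of a wqo family need not be wqo, as follows from an example of Rado [17].

**Proposition 14.**

1. *If $Q\in\mathcal P$ and $\emptyset\ne\mathcal A\subseteq\mathcal D(t,w)$, then $\mathrm{DC}(Q,\mathcal A)=\mathrm{DC}(Q,\hat{\mathcal A})$ for some finite $\hat{\mathcal A}\subseteq\mathcal A$, and this set belongs to $\mathcal P$.*
2. *Suppose a sequence $Q_j\in\mathcal P$ has a semilinear limit from below, and let $\emptyset\ne\mathcal A_j\subseteq\mathcal D(t,w)$. Then $\mathrm{DC}(Q_j,\mathcal A_j)$ has a semilinear limit from below.*

*Proof.* For the first claim, the sets $\operatorname{conv}(Q\cap D)$ with $D\in\mathcal A$ belong to $\mathcal P$ by Lemma 12. By Lemma 13, applied to the constant sequence $Q_j=Q$, every sequence of them has a limit from below. They are therefore wqo by Lemma 4, and a finite dominating subfamily gives $\hat{\mathcal A}$.

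For the second claim, put $W_j=\mathrm{DC}(Q_j,\mathcal A_j)$. A *selection* is a sequence $\sigma=(D_j)$ with $D_j\in\mathcal A_j$ for every $j$. By Lemma 13, each selection has a limit

$$\operatorname{conv}(Q_j\cap D_j)\nearrow B_\sigma\in\mathcal B,$$

where $\mathcal B$ does not depend on $\sigma$. Since $\mathcal B$ is wqo, there are selections $\sigma_1,\dots,\sigma_m$ with

$$B':=\bigcap_\sigma B_\sigma=B_{\sigma_1}\cap\dots\cap B_{\sigma_m}.$$

In particular, $B'$ is semilinear. We show that $W_j\nearrow B'$.

For each selection $\sigma=(D_j)$, we have $W_j\subseteq\operatorname{conv}(Q_j\cap D_j)\subseteq B_\sigma$ for almost all $j$. Applying this to $\sigma_1,\dots,\sigma_m$ gives $W_j\subseteq B'$ for almost all $j$.

Let $x\in B'$, and suppose $x\notin W_j$ for almost all $j$. For each such $j$, choose $D_j\in\mathcal A_j$ with $x\notin\operatorname{conv}(Q_j\cap D_j)$. For the other indices, choose $D_j\in\mathcal A_j$ arbitrarily. This selection $\sigma$ has $x\notin B_\sigma$, a contradiction. ∎

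The main result now follows by induction.

**Theorem 3.** *Let $P$ be a rational polyhedron and let $d,t,w$ be positive integers. Then $\mathcal Q_d$ is a wqo family of rational polyhedra. Consequently, every nonempty $\mathcal F\subseteq\mathcal Q_d$ has a finite dominating subfamily, and $\bigcap_{Q\in\mathcal F}Q$ is a rational polyhedron.*

*Proof.* We may assume $P\ne\emptyset$. We claim that, for every $d\ge0$, we have $\mathcal Q_d\subseteq\mathcal P$ and every sequence in $\mathcal Q_d$ has a semilinear limit from below. This holds for $\mathcal Q_0=\{P\}$, and the two parts of Proposition 14 give the inductive step.

By Lemma 4, $\mathcal Q_d$ is wqo. By Lemma 2, $\mathcal F$ has a finite dominating subfamily, which has the same intersection as $\mathcal F$. ∎

All three parameters have to be bounded.

**Example 2.** *Let $P=[0,1/2]$ and $S_i=\{x\in\mathbb R:1<(i+2)x<2\}$. Removing $S_1,\dots,S_i$ in $i$ rounds leaves $[0,1/(i+2)]$. The same interval is obtained in one round by removing the $i$-branch split set $S_1\cup\dots\cup S_i$. It is also obtained by removing the single block $(1/(i+2),1)$, which has width $i+1$. These intervals decrease strictly, so their intersection is not the intersection of finitely many of them.*

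## 5 Mixed-integer Sets and Proofs of Bounded Size

Consider a mixed-integer set $P\cap(\mathbb Z^p\times\mathbb R^{n-p})$. Only disjunctions containing $\mathbb Z^p\times\mathbb R^{n-p}$ are used to cut $P$ in this setting. This restriction selects a subfamily of $\mathcal Q_d$, so Theorem 3 applies. The same holds for any further rule, such as a limit on the number of disjunctions or a dependence of later choices on earlier ones.

### 5.1 Bounds and cutting-plane proofs

**Corollary 15.** *Let $P$ be a rational polyhedron, let $c\in\mathbb R^n$, and fix $d,t,w$. The values $\sup\{c^Tx:x\in Q\}$, $Q\in\mathcal Q_d$, contain no infinite strictly decreasing sequence. Thus every nonempty class of $d$-round relaxations has a member giving the best bound in the class.*

*Proof.* Such a sequence would come from relaxations with $Q_i\not\subseteq Q_j$ for all $i<j$. ∎

In the pure integer case, a *Chvátal-Gomory proof* of length $\ell$ is a list of integral functions $f_1,\dots,f_\ell$ such that $f_i<1$ on $P_{i-1}$, where $P_0=P$ and $P_i=\{x\in P_{i-1}:f_i(x)\le0\}$. It proves every inequality valid for $P_\ell$.

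**Corollary 16.** *Let $P$ be a rational polyhedron and fix $\ell$. Given any nonempty set of Chvátal-Gomory proofs of length at most $\ell$, the inequalities they prove define a rational polyhedron. Moreover, finitely many of the given proofs suffice to prove all of these inequalities.*

*Proof.* We have $P_i=P_{i-1}\setminus\{x:0<f_i(x)<1\}$. So the final polyhedron of each proof belongs to $\mathcal Q_\ell$ with $t=w=1$, and Theorem 3 applies. ∎

### 5.2 Branch-and-cut trees

Let $P$ be a rational polytope and let $\mathcal S$ be a finite set of split sets. Consider rooted binary trees of the following kind. The root receives $P$. Each node applies $d$ rounds of disjunctions from $\mathcal D(t,w)$ to the polytope it receives. An internal node then chooses $S\in\mathcal S$ and passes the parts of its polytope on the two sides of $S$ to its two children. The *relaxation* given by the tree is the convex hull of the final polytopes of its leaves.

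Branching on variables is covered, since only finitely many of the corresponding split sets meet $P$.

**Corollary 17.** *Fix a rational polytope $P$, a finite set $\mathcal S$ of split sets, and $d,t,w,s$. The relaxations given by the trees with at most $s$ nodes form a wqo family of rational polytopes.*

*Proof.* Here $\mathcal P$ consists of all rational polytopes in $P$, and by Proposition 14 every set arising in a tree belongs to $\mathcal P$. In a sequence of trees, almost all have the same shape and the same branching sets.

If $Q_j\nearrow B$, then $Q_j\cap H\nearrow B\cap H$ for every fixed rational half-space $H$. Using this and Proposition 14 from the root downwards, we find that the polytopes at each leaf have a semilinear limit from below. The convex hull of the union of these limits is the limit from below of the relaxations. Now apply Lemma 4. ∎

Corollary 21 below shows that $\mathcal S$ cannot be replaced by the set of all split sets.

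## 6 The schemes whose closures are always polyhedral

Throughout this section, $T\subseteq\mathbb R^k$ is a scheme and $M=\mathbb R^k\setminus T$. Condition (a) refers to Theorem 4.

### 6.1 Schemes that satisfy the half-line condition

**Lemma 18.** *If $T$ satisfies (a), there are $t,w$ such that every $T$-disjunction belongs to $\mathcal D(t,w)$.*

*Proof.* Write $M$ as a finite union of cells. Let $C$ be one of them, written as in (2), and let $L$ be the linear span of $E$.

We claim that $C+L\subseteq M$. Every vector of $L$ is a difference $r-r'$ with $r,r'\in\operatorname{cone}E$. For $x\in C$, the points $x+r+\lambda r'$ with $\lambda\ge0$ lie in $C\subseteq M$. By (a), $x+r-r'\in M$, which proves the claim. Thus $M$ is the union of the finitely many sets $C+L$.

The set $C+L=\operatorname{relint}(\operatorname{conv}V)+L$ is a cell. Describe it by integral equations and strict inequalities. Each function in this description is constant along $L$, and hence bounded on $C+L$. So $C+L$ is a block, and $M$ is a union of at most $t$ blocks of width $w$ for some $t,w$.

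Composing an integral function with an integral affine map gives an integral function. Hence the preimage of a block of width $w$ under such a map is again a block of width $w$. As $T$-disjunctions are closed, the lemma follows. ∎

### 6.2 Schemes that violate the half-line condition

**Lemma 19.** *If $T$ violates (a), there are distinct $p,q\in\mathbb Q^k$, a vector $r\in\mathbb Z^k$ and an integer $c>0$ such that $p\in T$ and, for all $\lambda\ge c$,*

$$q+\lambda r\in T\qquad\text{and}\qquad p+\tau(q-p)+\lambda r\notin T\quad\text{for }0\le\tau<1.\tag{8}$$

*Proof.* There are $p\in T$ and $r\in\mathbb R^k$ with $p+\lambda r\notin T$ for all large $\lambda$. Let $T$ be $F$-determined, and let $\pi_f$ denote the gradient of $f\in F$. For large $\lambda$, the sign of $f(x+\lambda r)$ is the sign of $\pi_f^Tr$ if that number is nonzero, and is the sign of $f(x)$ otherwise.

We may therefore replace $p$ by a rational point with the same signs $f(p)$, and $r$ by an integer vector with the same signs $\pi_f^Tr$.

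Choose an integer $c>0$ such that the sign rule above holds for all $\lambda\ge c$ and all $x$ on the segment $[p,0]$. Then the set

$$U=\{x\in[p,0]:x+\lambda r\in T\}$$

is the same for all $\lambda\ge c$. Taking $\lambda=c$ shows that $U$ is a finite union of rational closed segments and points. It contains $0$, because $cr\in\mathbb Z^k\subseteq T$, and it does not contain $p$. Let $q$ be the point of $U$ nearest to $p$. ∎

**Proposition 20.** *If $T$ violates (a), there are a three-dimensional rational polytope $P\subseteq\mathbb R^{k+2}$ and a family $\mathcal A$ of $T$-disjunctions such that $\mathrm{DC}(P,\mathcal A)$ is not a polyhedron.*

*Proof.* Take $p,q,r,c$ from Lemma 19, and let $P=[p,q]\times[0,1]^2$. We denote the point $(x,z)\in P$ with $x=p+\tau(q-p)$ by $\langle\tau,z\rangle$.

For rational $s\in[2,3]$, put $a_s=(s,6/s)$. For each integer $m\ge2c$ with $ma_s\in\mathbb Z^2$, define the $T$-disjunction

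$$D_{s,m}=\{(x,z)\in\mathbb R^k\times\mathbb R^2:\ x+m(1-a_s^Tz)\,r\in T\}.$$

Let $\mathcal A$ consist of all of these, and let $W=\mathrm{DC}(P,\mathcal A)$.

We first derive valid inequalities for $W$. Let $\langle\tau,z\rangle\in P\cap D_{s,m}$. If $\tau<1$, then (8) gives $m(1-a_s^Tz)<c$, that is, $a_s^Tz>1-c/m$. If $\tau=1$, we still have $a_s^Tz\ge0$. In both cases $a_s^Tz\ge(1-c/m)(1-\tau)$, so this inequality is valid for $W$. Letting $m$ grow, we obtain

$$a_s^Tz\ge1-\tau\qquad\text{for all }\langle\tau,z\rangle\in W.\tag{9}$$

Next we exhibit points of $W$. For rational $\sigma\in[2,3]$, put $z_\sigma=\big(1/(4\sigma),\ \sigma/24\big)$. Fix $s$ and $m$, and let

$$\beta=a_s^Tz_\sigma=\frac14\Big(\frac s\sigma+\frac\sigma s\Big).$$

Then $1/2\le\beta\le13/24$, and $\beta=1/2$ exactly when $s=\sigma$. The points $z'=z_\sigma/\beta$ and $z''=(2\beta-1)z'$ lie in $[0,1]^2$.

Since $a_s^Tz'=1$ and $p\in T$, we have $\langle0,z'\rangle\in D_{s,m}$. Since $m(1-a_s^Tz'')=m(2-2\beta)\ge c$, (8) gives $\langle1,z''\rangle\in D_{s,m}$. The midpoint of these two points is $\langle1/2,z_\sigma\rangle$. As $s$ and $m$ were arbitrary, $\langle1/2,z_\sigma\rangle\in W$.

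The face of $W$ defined by (9) contains $\langle1/2,z_\sigma\rangle$ if and only if $\sigma=s$. Thus $W$ has infinitely many distinct faces and is not a polyhedron. ∎

**Theorem 4.** *For a scheme $T\subseteq\mathbb R^k$, the following are equivalent.*

*(a) Whenever $\mathbb R^k\setminus T$ contains a half-line, it contains the line through it.*

*(b) For every rational polyhedron $P$ and every $d$, the sets obtained from $P$ by $d$ rounds of $T$-disjunctions form a wqo family of rational polyhedra.*

*(c) For every rational polytope $P$ and every nonempty family $\mathcal A$ of $T$-disjunctions, $\mathrm{DC}(P,\mathcal A)$ is a polyhedron.*

*Proof.* Lemma 18 and Theorem 3 show that (a) implies (b). Taking $d=1$ in (b) gives (c). By Proposition 20, (c) implies (a). ∎

The crooked cross disjunctions of [7] come from the scheme

$$\{y\in\mathbb R^2:y_1\le0,\ y_2-y_1\notin(0,1)\}\ \cup\ \{y\in\mathbb R^2:y_1\ge1,\ y_2\notin(0,1)\}.$$

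Branch-and-bound trees with two branchings on general split sets come from

$$\{y\in\mathbb R^2:y_1\le0\}\ \cup\ \{y\in\mathbb R^2:y_1\ge1,\ y_2\notin(0,1)\}.$$

Both schemes avoid the half-line $\{(y_1,1/2):y_1\ge1\}$ and contain the point $(-1,1/2)$. Proposition 20 therefore gives the following. It concerns suitably chosen subfamilies and makes no claim about the closure with respect to all disjunctions of either kind.

**Corollary 21.** *There are a rational polytope in $\mathbb R^4$ and a family of crooked cross disjunctions for which the closure is not a polyhedron. The same holds for branch-and-bound trees with two branchings on general split sets.*
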